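# Near-Optimal Regret for Hybrid Collaborative Filtering under Arbitrary User and Item Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommendation systems draw on two kinds of similarity, between users and between items. We determine what the two are worth together in the online model of Bresler, Shah and Voloch, where $N$ users each receive about $T$ recommendations, never the same item twice. Say that $h$ users and $k$ items form a $\delta$-packing if any two of the users disagree on a $\delta$ fraction of all items, and any two of the items are rated differently by a $\delta$ fraction of those users. Let $\Phi(T)$ be the largest value of $\min\{\delta hT,\sqrt{\delta hkT}\}$ over all packings.

For every $\alpha>0$ we give a polynomial-time algorithm that makes $O\big((NT)^{\alpha}(N+T+\Phi(T))\big)$ bad recommendations in expectation. It needs only that each user likes a constant fraction of the items, and it is told nothing about the structure. For every packing profile, we prove that $N+T+\Phi(T)$ is also a minimax lower bound, up to a logarithm. As consequences we obtain the optimal polynomial rate for every pair of user and item geometries, and guarantees for all models of bounded VC dimension.

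## 1 Introduction

Neighborhood-based collaborative filtering (CF) predicts a rating by copying one. The user-user method copies from a similar user, and the item-item method copies from a similar item. Practical systems often mix the two [14].

Bresler, Shah and Voloch [1] analyzed item-item CF when the items have bounded doubling dimension. They asked for a matching lower bound and for an analysis of hybrid algorithms. Karzand and Bresler [4] found the optimal hybrid when users and items fall into equally likely clusters and the cluster-level preferences are independent coin flips. They singled out more realistic preference matrices as an important open direction. We address these questions for arbitrary preference matrices.

### 1.1 Model

We use the model of [1]. There are $N\ge2$ users and an unlimited supply of items. The *type* of an item is the vector $x\in\{-1,+1\}^N$ of its ratings, with $x_u=+1$ if user $u$ likes it. Types of new items are independent draws from an unknown distribution $\mu$. We use the same letter for an item and its type, and write $L_u$ for the set of items that $u$ likes.

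At each step a uniformly random user arrives. The algorithm recommends an item that this user has not yet received, and observes the rating.

### 1.2 Performance measure

The regret $\mathcal R(T)$ is the number of dislikes among the first $NT$ recommendations, divided by $N$. Our formulas are simplest for the total $N\mathcal R(T)$.

### 1.3 Main results

#### 1.3.1 Using both kinds of structure

An algorithm should profit from whatever similarity the data contains, without being told its kind or its scale.

**Our results:** Section 2 attaches a quantity $\Phi_\mu(T)$ to every $\mu$. Theorem 5.1 shows that one efficient algorithm, HYBRID-CF, has total expected regret $O\big((NT)^\alpha(N+T+\Phi_\mu(T))\big)$ for all $T$. This covers arbitrary cluster models and their adversarial perturbations. It also covers latent factor models with arbitrary factors, and populations in which user similarity explains some users while item similarity explains the rest (Proposition 5.4).

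#### 1.3.2 Optimality

A structural parameter should also govern what no algorithm can do.

**Our results:** Theorem 5.2 gives a lower bound of order $(N+T+\Phi)/\ln(NT)$ for every packing profile. Corollary 5.3 turns the two theorems into a formula for arbitrary packing numbers of users and items. For instance, if the user and item spaces have dimensions $d_U,d_I\ge1$, the minimax value of $\mathbb E\mathcal R(T)$ is, up to a factor $O((NT)^\alpha)$,

$$1+\frac TN+T\min\Big\{N^{-1/d_U},\ (NT)^{-1/(d_I+1)}\Big\}.\tag{1}$$

### 1.4 Related Work

Bresler, Chen and Shah [2] analyzed user-user CF for clustered users. For doubling dimension $d$, the regret bound of [1] grows like $T^{(d+1)/(d+2)}$ and later has slope of order $N^{-1/(d+5)}$. Bresler and Karzand [3] proved nearly tight bounds for random cluster models with structure on one side. Two of their ideas are used here: it pays to learn only part of the item space, and lower bounds follow from counting first exposures of users to item types.

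The closest work is [4]. With $q_U$ user clusters, $q_I$ item clusters and an i.i.d. preference matrix, its five regimes amount, up to logarithms, to total regret $N+T+\min\{q_UT,\sqrt{q_Uq_IT}\}$. Our bound has this form for all preference matrices and cluster sizes, although on their model their logarithmic factors are sharper. Pasteris et al. [5] treat biclustered and perturbed matrices with a finite catalog and adversarial arrivals. Ariu et al. [6] treat stochastic ratings.

Several of our tools have precedents. Users adopt vectors posted by other users in the work of Alon et al. [7]. Our routine SELECT is a form of the halving algorithm [8] under one-sided feedback [9]. Our rule for choosing centers is Matérn's hard-core thinning [10], and its analysis through ratios of ball masses follows the theory of random metric partitions [11].

## 2 Structure in Data

### 2.1 Need for Structure

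If $\mu$ is uniform on the cube, every algorithm has expected regret $T/2$ [1]. A useful bound must therefore depend on $\mu$. We measure the structure that is present, and make a single assumption.

**(A)** Each user likes an item drawn from $\mu$ with probability at least $\nu>0$.

### 2.2 Joint Packings

For users $u,v$, types $x,y$ and a nonempty set $V$ of users, let

$$\tilde\gamma(u,v)=\mu\{x:x_u\ne x_v\},\qquad \gamma_V(x,y)=\frac{|\{u\in V:x_u\neq y_u\}|}{|V|}.$$

**Definition 2.1.** Let $h,k\ge1$ and $\delta\in(0,1]$. An *$(h,k,\delta)$-packing* of $\mu$ consists of a set $V$ of $h$ users, pairwise at $\tilde\gamma$-distance at least $\delta$, and $k$ types in the support of $\mu$, pairwise at $\gamma_V$-distance at least $\delta$. The *profile* $\mathcal P(\mu)$ is the set of triples for which a packing exists. Put

$$\phi_T(h,k,\delta)=\min\big\{\delta hT,\ \sqrt{\delta hkT}\big\},\qquad \Phi_\mu(T)=\sup_{\mathcal P(\mu)}\phi_T .$$

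The function $\Phi_\mu$ is nondecreasing, and $\Phi_\mu(T)\le NT$. Items are compared only on the separated users, so near-duplicate users carry no extra weight.

For intuition, suppose each of $k$ types holds $\delta h$ dislikes that no neighbor predicts. One can pay for these on every item, at cost $\delta hT$. Alternatively, one can learn $k'$ types at cost $\delta hk'$, and sift through $Tk/k'$ items to find $T$ of those types. Balancing these two costs gives $\sqrt{\delta hkT}$.

## 3 Hybrid collaborative filtering algorithm

As in [1], time is cut into epochs, and each epoch explores on behalf of the next. Exploration gives every user a *reserve*. This is a list of adaptive programs that issue recommendations to that user and need no further feedback from anyone else.

**HYBRID-CF**$(N,\nu,\alpha)$

1. **Parameters.** Let $J=\max\{10,\lceil25/\alpha\rceil\}$, and let $\rho_0$ be a large constant depending on $J$. For $\tau\ge0$:
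   - $T_\tau=2^\tau$;
   - $\rho_\tau$ is the least power of two that is at least $\max\{(NT_\tau)^{1/J},\nu^{-5},\rho_0\}$;
   - $D_\tau=\lceil\rho_\tau^{7/2}\rceil T_\tau$.
2. **Epochs.** For $\tau=0,1,\dots$, start MAKE-RESERVE$(T_\tau,\rho_\tau)$ and serve the next $ND_\tau$ arrivals as follows.
   - *Explore:* if MAKE-RESERVE is waiting for a rating from the arriving user, recommend that item.
   - *Exploit:* otherwise continue the user's reserve from epoch $\tau-1$. If nothing is left, recommend a new item.

Exploration that is unfinished when its epoch ends is abandoned. A rating that is already known is always looked up, so no recommendation is repeated.

## 4 Explore: making a reserve

Fix an epoch and write $T=T_\tau$, $\rho=\rho_\tau$, $\delta_j=\rho^{-j}$ and $\lambda=\lceil\ln^2\rho\rceil$.

The unit of exploration is a *pass*, which grows a tree of items called *centers*. Each center $y$ has an *audience* $V_y$ of users who like it. A new item is routed down the tree, receiving one center as its *label* at each level until it is rejected. An item with level-$j$ label $y$ will have few dislikes in $V_y$, at scale $\delta_j$. Item similarity does the routing, and user similarity makes the audiences cheap to find.

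A pass follows a *design*, which consists of:

- a set $U$ of users, a budget $B$ and a final tolerance $\kappa_*$;
- batch sizes $k_1,\dots,k_{\ell-1}<T$ and $k_\ell=T$;
- sets $U_{j,t}\subseteq U$ for $1\le j\le\ell$ and $0\le t\le t_j$.

Here $\kappa_{j,t}=\rho^3\delta_{j-1+t}k_j$, and $t_j$ is the least $t\ge0$ with $\kappa_{j,t}\le\kappa_*$. The numbers $B$ and $k_j$ are powers of two. Level $0$ has a single root with audience $U$, which labels every item. Set $\Pi_0=1$.

**PASS.** For $j=1,\dots,\ell$:

1. Draw $k_j/\Pi_{j-1}$ new items. The *batch* $Y_j$ consists of those that receive a level-$(j-1)$ label.
2. *Step $(j,0)$.* For $u\in U$, let $O^j_u$ be the set of items in $Y_j$ whose level-$(j-1)$ label has $u$ in its audience. Put $P_u^{j,0}=\mathrm{SELECT}(u,Y_j,\{O_u^j\},\kappa_{j,0})$.
3. *Steps $(j,t)$, for $t=1,\dots,t_j$.* Draw a *panel* of $B/\kappa_{j,t-1}$ independent uniform users from $U_{j,t-1}$. Each panelist $v$ rates all of $P_v^{j,t-1}$. Let $\mathcal S$ list the sets $P_v^{j,t-1}\cap L_v$. For $u\in U$, put $P_u^{j,t}=\mathrm{SELECT}(u,Y_j,\mathcal S,\kappa_{j,t})$.
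4. Each $u\in U$ rates all of $P_u^{j,t_j}$. Put $S_u^j=P_u^{j,t_j}\cap L_u$.
5. If $j<\ell$, call GET-CENTERS$(j)$.

The routine SELECT finds a set with few dislikes that nearly contains each sufficiently accurate set in a list.

**SELECT**$(u,Y,\mathcal S,\kappa)$. Start with $P=\varnothing$ and repeat:

1. Delete from $\mathcal S$ every $S$ with $|S\setminus P|\le|Y|/\rho$. If $\mathcal S$ is empty, return $P$.
2. Let $Q$ consist of the items of $Y\setminus P$ that lie in at least a $1/(2\rho)$ fraction of the sets in $\mathcal S$.
3. Mark each item of $Q$ independently with probability $\min\{1,2\rho\lambda/\kappa\}$. User $u$ rates the marked items, stopping at the first dislike.
4. If $u$ disliked an item, delete every set containing it. Otherwise add $Q$ to $P$.

Two items with the same level-$(j-1)$ label $y$ are compared only on the audience of $y$, where dislikes are rare. Define the pseudometric

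$$d_y(x,z)=|\{v\in V_y:x_v\ne z_v\}|/|U| .$$

**GET-CENTERS**$(j)$

1. Choose $r_j$ uniformly from $\{11^i\delta_{j+1}:0\le i<\lfloor\log_{11}\rho\rfloor\}$, and $m_j$ uniformly from the powers of two in $[1,Bk_j/T]$. Put $a_j=\min\{m_j,k_j/\Pi_{j-1}\}$ and $\Pi_j=\Pi_{j-1}a_j/m_j$.
2. Choose $a_j$ *nominees* uniformly without replacement from all items drawn in line 1 of this level of PASS, labelled or not. The *candidates* are the nominees together with $m_j-a_j$ new items.
3. Draw $B/T$ *juries*, each of $\rho^5/\delta_{j-1}$ independent uniform users from $U$. Assign each item to an independent uniform jury. If an item $x$ and a nominee $z$ share the level-$(j-1)$ label $y$, let $\hat d(x,z)$ be the fraction of $x$'s jurors who lie in $V_y$ and rate $x$ and $z$ differently. Only jurors in $V_y$ are asked.
4. A nominee $z$ with level-$(j-1)$ label $y$ becomes a center with parent $y$ if $\hat d(x,z)>9r_j$ for every other candidate $x$ with that label. Its audience is $V_z=\{u\in V_y:z\in S_u^j\}$.
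5. From now on, an item $x$ with label $y$ receives the level-$j$ label $z$ if $z$ is a center with parent $y$ and $\hat d(x,z)\le3r_j$. Ties are broken arbitrarily.

Line 4 controls selection bias. Without it, a few atypical items that are close to many others could take over the later batches, and similar users need not agree on such items.

We fix the coins of SELECT in advance, so all the sets above are defined whether or not they are computed. The *private part* of user $u$ consists of $u$'s calls to SELECT and $u$'s ratings in line 4 of PASS. The *public part* consists of the work of panelists and jurors, including as much of their private parts as that work requires. Once the public part is done, any user can run their private part alone.

The *miss rate* and the *yield* of user $u$ are

$$f_{j,t}(u)=\frac{\mathbb E\,|(Y_j\cap L_u)\setminus P_u^{j,t}|}{k_j},\qquad \mathrm{yield}(u)=\frac{\mathbb E\,|S_u^\ell|}{T}.$$

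To *estimate* $f_{j,t}$, run $\rho^3$ fresh passes up to step $(j,t)$. In each, $u$ rates one uniform item of $Y_j$, if there is one. The score is $|Y_j|/k_j$ if that item is liked and outside $P_u^{j,t}$, and zero otherwise. The estimate is the average score. To estimate the yield, average $|S_u^\ell|/T$ over $\rho^3$ fresh complete passes.

The next routine builds a design. When copying from other users fails for most users, it keeps exactly those for whom it failed. They must be well spread out, so the packing profile limits the number of item types that they can tell apart. Let $\omega=\rho^{1/(2(J+1)^2)}$ and $\theta_s=\omega^s/\rho$.

**CALIBRATE**$(W,B)$

1. Put $U=W$, $\kappa_*=\rho^{12}B/|W|$, and $k_j=T$ for all $j$.
2. Put $U'=U$, and let $\ell$ be the first level with $k_\ell=T$.
3. Go through the steps $(j,t)$ in order, numbering them $s=1,2,\dots$. At each step, estimate $f_{j,t}$ on $U'$, and let $G$ be the set of users in $U'$ whose estimate is at most $\theta_s$.
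   - If $|G|\ge|U'|/2$, put $U_{j,t}=G$ and $U'=G$.
   - Otherwise, if $t\ge1$, put $U=U'\setminus G$, divide $k_j$ by $\rho$, and *restart* from line 2.
   - Otherwise abort the epoch's exploration.
4. Return the design and $U'$.

**MAKE-RESERVE**$(T,\rho)$. Let $W$ be the set of all users, and let $B$ be the least power of two with $B\ge\rho^8(N+T)$. While $W\neq\varnothing$ and $B\le\rho^{2J}$:

1. Call CALIBRATE$(W,B)$, and estimate the yields on the returned set $U'$.
2. If some estimate is below $2\rho^{-1/4}$, double $B$.
3. Otherwise run the public parts of $\rho^4$ fresh passes. Give each $u\in U'$ its private parts of these passes as its reserve, and remove $U'$ from $W$.

Passes that belong to the same estimate or reserve are run in parallel.

## 5 Main Results

### 5.1 Upper and lower bounds on regret

**Theorem 5.1 (Regret of HYBRID-CF).** *For every $\alpha>0$ there is a constant $C_\alpha$ such that, for every $\mu$ satisfying (A) and every $T\ge1$,*

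$$N\,\mathbb E\mathcal R(T)\le C_\alpha\,\nu^{-125}(NT)^\alpha\big(N+T+\Phi_\mu(T)\big).$$

*For fixed $\alpha$, the first $NT$ recommendations are computed in time polynomial in $N$, $T$ and $1/\nu$.*

Call a set $\mathcal F$ of triples $(h,k,\delta)$ with $h\le N$ *admissible* if it contains $(2,2,1)$ and is closed under decreasing any coordinate.

**Theorem 5.2 (Lower bound for every profile).** *There is an absolute constant $c_0>0$ such that the following holds. For every admissible $\mathcal F$, every $T\geq 1$ and every algorithm, some $\mu$ with $\mathcal P(\mu)\subseteq\mathcal F$ satisfies (A) with $\nu=1/4$ and has*

$$N\,\mathbb E\mathcal R(T)\ge\frac{c_0}{\ln(NT)}\Big(N+T+\sup_{\mathcal F}\phi_T\Big).$$

One may take for $\mathcal F$ the smallest admissible set containing the profile of any given distribution. Thus even an algorithm that is told $\mathcal F$ cannot improve on HYBRID-CF by a fixed power of $NT$ in the worst case, since $\alpha$ is arbitrary.

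### 5.2 Comparison with separate user and item assumptions

Let $K_U,K_I:(0,1]\to\{2,3,\dots\}$ be nonincreasing, with $K_U\le N$. Consider all $\mu$ that satisfy (A) and have, for each $r$:

- at most $K_U(r)$ users pairwise at $\tilde\gamma$-distance at least $r$;
- at most $K_I(r)$ types pairwise differing on at least $rN$ users.

**Corollary 5.3.** *Fix $\nu\le1/4$ and $\alpha>0$, and put $\sigma=\sup_r rK_U(r)$. Up to a factor $O((NT)^\alpha)$, the minimax total regret over this class is*

$$N+T+\sup_{0<s\le\sigma}\min\Big\{sT,\ \sqrt{sT\,K_I(s/N)}\Big\}.$$

*For $K_U(r)=\min\{N,\lceil(2/r)^{d_U}\rceil\}$ and $K_I(r)=\lceil(2/r)^{d_I}\rceil$, with fixed $d_U,d_I\ge1$, this gives (1).*

The two spaces play different roles. User geometry enters through the single number $\sigma$, whereas item geometry enters scale by scale.

**Proposition 5.4.**

1. *(Clusters.) With $q_U$ distinct users and $q_I$ item types, $\Phi_\mu(T)\le\min\{q_UT,\sqrt{q_Uq_IT}\}$.*
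2. *(Mixed populations.) Suppose the users split into two unknown groups. The first contains at most $q_U$ distinct users, and the types have at most $q_I$ distinct restrictions to the second. Then $\Phi_\mu(T)\le q_UT+\sqrt{q_INT}$.*
3. *(Perturbations.) Suppose $X\sim\mu$ and $X'\sim\mu'$ can be coupled so that they always differ in at most $\varepsilon N$ coordinates, and $\mathbb P(X_u\ne X'_u)\le\varepsilon$ for every $u$. Then $\Phi_\mu(T)\le2\Phi_{\mu'}(T)+4\varepsilon NT$.*
4. *(VC classes.) If the types, viewed as sets of users, have VC dimension at most $d$, where $d\ge1$, then $\Phi_\mu(T)=O_d\big((NT)^{d/(d+1)}\big)$. This includes ratings $\operatorname{sign}\langle p_u,q_i\rangle$ with arbitrary latent factors in $\mathbb R^d$.*

Part 2 shows why packings should be joint. The first group can make the item space exponentially large in $q_U$, and the second can make the user space exponentially large in $q_I$. The regret is small nonetheless.

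Part 4 gives a dichotomy. Consider a family of sign matrices closed under deleting rows, and allow any distribution on the columns of a member that satisfies (A) with a fixed $\nu\le1/2$. If the VC dimension is bounded, then $\mathbb E\mathcal R(T)/T$ tends to zero at a polynomial rate as $N=T\to\infty$. If it is unbounded, the uniform distribution on the cube is allowed for every $N$, and the worst-case regret is $T/2$.

## 6 Discussion

The theorems identify the polynomial order of the minimax regret when $N$ and $T$ are polynomially related. We have not optimized the constants or the power of $\nu$, and HYBRID-CF is not meant for direct use. It is open whether $(NT)^\alpha$ can be replaced by a polylogarithmic factor.

Our optimality is minimax over each profile. A narrower class with algebraic structure, such as a latent factor model, may allow smaller regret. Optimal rates under constant rating noise or adversarial arrivals are also not settled here.

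## A Correctness of Explore

Fix an epoch and a call CALIBRATE$(W,B)$. Then

$$NT\le\rho^J,\qquad \rho^8(N+T)\le B\le\rho^{2J},\qquad \nu\ge\rho^{-1/5}.$$

In Appendices A and B, constants $c,C>0$ and $O(\cdot)$ depend only on $J$. We write $a\lesssim b$ for $a\le C(\ln\rho)^Cb$. We take $\rho_0$ so large that each such factor is dominated by each fixed positive power of $\rho$ that occurs, including $\omega$.

An event is *negligible* if its probability is at most $\rho^Ce^{-c\lambda}$. All counts, and all weights $1/\Pi_j$ and $1/\kappa_{j,t}$, are at most $\rho^{O(1)}$. Hence our union bounds preserve negligibility, and a negligible event changes each expectation below by less than $\rho^{-2}$.

**Lemma A.1 (Size of a design).** *CALIBRATE restarts at most $J^2$ times. Every design it considers satisfies:*

1. *$\ell\le J+1$, $t_j\le J$ and $1\le k_j\le T$;*
2. *$\rho^3\delta_{j-1}T>\kappa_*$ for $j<\ell$;*
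3. *$U$ and all $U_{j,t}$ have at least $c|W|$ members;*
4. *$\Pi_j=\min\{\Pi_{j-1},k_j/m_j\}\ge T/B$, so a pass draws $O(B)$ items.*

*Proof.* We have $\kappa_*\ge\rho^{20}$ and $\kappa_{j,t}\le\rho^{J+3-t}$, so $t_j\le J$. A restart at level $j$ requires $t_j\ge1$, that is, $\rho^3\delta_{j-1}k_j>\kappa_*$. This gives part 2, and forces $j\le J$ and $k_j\ge\rho$ before the division. Hence each of at most $J$ levels restarts at most $J$ times.

Every step keeps at least half of $U'$, whether or not it restarts. This gives part 3. Part 4 follows from $m_j\le Bk_j/T$. ∎

### A.1 Guarantees for SELECT

**Lemma A.2.** *In any call SELECT$(u,Y,\mathcal S,\kappa)$ made by a pass:*

1. *the number of iterations, and hence of dislikes, is $\lesssim\rho$;*
2. *outside a negligible event, $u$ dislikes at most $\kappa$ items of the output $P$;*
3. *if $u$ dislikes $b$ items of a given $S\in\mathcal S$, then $\mathbb E|S\setminus P|\lesssim|Y|(1/\rho+\rho^2b/\kappa)$.*

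*Proof.* After line 1, the average of $|S\setminus P|$ over $\mathcal S$ exceeds $|Y|/\rho$. Items outside $Q$ contribute at most $|Y|/(2\rho)$ to this average, so $|Q|\ge|Y|/(2\rho)$. Therefore $P$ grows at most $2\rho$ times. Each dislike deletes at least a $1/(2\rho)$ fraction of the list, whose initial length is at most $B$. This proves part 1.

A set $Q$ with more than $\kappa/(2\rho)$ dislikes is accepted with probability at most $e^{-\lambda}$. This proves part 2.

In one iteration, a disliked item of $S$ is marked with probability at most $2\rho\lambda b/\kappa$. If this never happens, $S$ is deleted in line 1, and then $|S\setminus P|\le|Y|/\rho$. Summing over iterations proves part 3. ∎

### A.2 Choosing the Centers

An *ideal pass* is one in which any estimate $\hat d(x,z)$ that differs from $d_y(x,z)$ by more than $r_j$ is replaced by $d_y(x,z)$. We analyze ideal passes, and define miss rates and yields with respect to them. Part 4 of the next lemma justifies this.

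The *mass* of a center is the probability, given the pass, that a new item receives it as a label. Given the levels before $j$ and the pair $(r_j,m_j)$, the candidates and their level-$(j-1)$ labels are i.i.d., and the pseudometrics $d_y$ are fixed.

**Lemma A.3.** *Conditionally on all the pairs $(r_j,m_j)$, the following hold.*

1. *If $x$ has level-$j$ label $z$, with parent $y$, then $d_y(x,z)\le\delta_j$. Hence at most $\delta_j|U|$ members of $V_z$ dislike $x$.*
2. *Given the levels before $j$, and the type and level-$(j-1)$ label of a new item, that item receives a level-$j$ label with probability at most $\Pi_j/\Pi_{j-1}$. Consequently, for every set $A$ of types and every $j\le\ell$,*
$$\mathbb E\,|\{x\in Y_j:x\in A\}|\le k_j\,\mu(A).\tag{2}$$
3. *Outside a negligible event, each level-$j$ center has mass at most $\lambda/m_j$, and $|Y_j|\lesssim k_j$ for all $j\le\ell$.*
4. *Outside a negligible event, the actual and ideal passes coincide.*

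*Proof of 1.* We have $d_y(x,z)\le4r_j\le\delta_j$, and every member of $V_z\subseteq V_y$ likes $z$. The bound on dislikes also holds trivially at level $0$.

*Proof of 2.* Call a candidate with label $y$ *isolated* if its $d_y$-distance to every other candidate with that label exceeds $8r_j$. Every center is an isolated nominee. By the triangle inequality, an item with label $y$ is within $4r_j$ of at most one isolated candidate with that label. The candidates are exchangeable, so the probability that such a candidate exists and is a nominee is at most $a_j/m_j=\Pi_j/\Pi_{j-1}$. Multiplying over levels gives (2).

*Proof of 3.* For a nominee $z$ with label $y$, let $\beta$ be the probability that a new item has label $y$ and lies within $4r_j$ of $z$. If $z$ becomes a center, its mass is at most $\beta$, and no other candidate falls in this region. When $\beta>\lambda/m_j$, the latter event has probability at most $(1-\lambda/m_j)^{m_j-1}\le e^{-\lambda/2}$.

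Let $q_j$ be the total mass at level $j$. We have $q_0=1$ and $|Y_1|=k_1$. Level-$j$ centers belong to $Y_j$, so inductively

$$q_j\le\min\{q_{j-1},\ |Y_j|\lambda/m_j\}\lesssim\min\{\Pi_{j-1},\ k_j/m_j\}=\Pi_j .$$

The size $|Y_{j+1}|$ is binomial with mean $k_{j+1}q_j/\Pi_j\lesssim k_{j+1}$. The Chernoff bound completes the induction.

*Proof of 4.* By part 1, two items with level-$(j-1)$ label $y$ have $d_y\le2\delta_{j-1}$. The level-$j$ juries are independent of all item types, and of all labels and audiences at level $j-1$. Since $\delta_{j-1}/\rho^2\le r_j\le\delta_{j-1}$, Theorem E.1 shows that a given estimate needs replacing with probability at most $2e^{-\rho/5}$. Take a union bound. ∎

Inequality (2) says that no type is overrepresented. We also need most types to be adequately represented. Call a type $x$ *typical* if

$$\mu\{x':\gamma_U(x,x')\le\delta_{j+1}\}\ge\frac{T}{Bk_j}\qquad\text{for all }1\le j<\ell .$$

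**Lemma A.4.** *For every set $A$ of typical types, $\mathbb E\,|\{x\in Y_\ell:x\in A\}|\gtrsim T\mu(A)$.*

*Proof.* Fix a typical $x$. Let $E_j$ be the event that one level-$j$ center labels every item within $\gamma_U$-distance $\delta_{j+1}$ of $x$, whichever juries that item is assigned to. The event $E_0$ always holds. It suffices to show that, given the levels before $j$ and on $E_{j-1}$,

$$\mathbb E\big[\mathbf 1_{E_j}\,m_j/a_j\big]\gtrsim1.\tag{3}$$

Indeed, (3) gives $\mathbb E[\mathbf 1_{E_{\ell-1}}/\Pi_{\ell-1}]\gtrsim1$, and level $\ell$ draws $T/\Pi_{\ell-1}$ items.

Let $y$ be the center witnessing $E_{j-1}$. Let $\mathcal B(r)$ be the set of items with label $y$ that lie within $d_y$-distance $r$ of $x$. Let $b(r)$ be the probability that a new item falls in $\mathcal B(r)$. Since $d_y\le\gamma_U$, typicality and $E_{j-1}$ give

$$b(\delta_{j+1})\ge T/(Bk_j)\ge\rho^{-2J}.$$

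The ratios $b(11r)/b(r)$ over the $\lfloor\log_{11}\rho\rfloor$ allowed radii therefore have product at most $\rho^{2J}$. So some allowed $r$ has $b(11r)\le11^{4J}b(r)$. Let $m$ be the power of two with $1/2<m\,b(11r)\le1$. It lies in $[1,Bk_j/T]$, so $(r_j,m_j)=(r,m)$ with probability $\gtrsim1$.

Given this choice, consider the event that some nominee $z$ lies in $\mathcal B(r)$ while all other candidates avoid $\mathcal B(11r)$. Its probability is

$$a_j\,b(r)\,(1-b(11r))^{m-1}\ge a_j\,b(r)/3\ge c\,a_j/m .$$

On this event every other candidate with label $y$ is more than $10r$ from $z$, so $z$ becomes a center. Any item within $\gamma_U$-distance $\delta_{j+1}$ of $x$ has label $y$ and is within $2r$ of $z$. It therefore passes the test for $z$. It passes the test for no other center, because centers with parent $y$ are more than $8r$ apart. Thus $E_j$ holds, which proves (3). ∎

### A.3 Miss Rates

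The first lemma concerns copying between users, and the second concerns copying between items.

**Lemma A.5.** *Let $t\ge1$, $\varepsilon=\delta_{j-1+t}$ and $p=B/\kappa_{j,t-1}$. Suppose $f_{j,t-1}\le\theta$ on $U_{j,t-1}$. If at least a $\lambda/p$ fraction of $U_{j,t-1}$ is within $\tilde\gamma$-distance $\varepsilon$ of $u$, then $f_{j,t}(u)\lesssim\theta+1/\rho$.*

*Proof.* The panel has $p$ members. Except with probability $e^{-\lambda}$, it contains a user $v$ within distance $\varepsilon$ of $u$. Condition on such a panel; it is independent of everything earlier in the pass.

Put $S=P_v^{j,t-1}\cap L_v$. By (2), the users $u$ and $v$ disagree on at most $\varepsilon k_j$ items of $Y_j$ in expectation. These include all dislikes of $u$ in $S$. Since $\kappa_{j,t}=\rho^3\varepsilon k_j$, Lemmas A.2 and A.3 give $\mathbb E|S\setminus P_u^{j,t}|\lesssim k_j/\rho$.

An item of $(Y_j\cap L_u)\setminus P_u^{j,t}$ is disliked by $v$, or lies in $(Y_j\cap L_v)\setminus P_v^{j,t-1}$, or lies in $S\setminus P_u^{j,t}$. Hence $f_{j,t}(u)\lesssim\varepsilon+\theta+1/\rho$. Finally, $\varepsilon\le1/\rho$. ∎

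**Lemma A.6.** *The average of $f_{1,0}$ over $U$ is $\lesssim1/\rho$. For $1\le j<\ell$ there is a function $\xi\ge0$, with average $\lesssim1/\rho$ over $U$, such that*

$$f_{j+1,0}(u)\le f_{j,0}(u)+\lambda f_{j,t_j}(u)+\xi(u)\qquad\text{for all }u\in U.$$

*Proof.* Let $X$ be a new item. For $0\le j<\ell$, put

$$g_j(u)=\frac{\mathbb E|(Y_{j+1}\cap L_u)\setminus O_u^{j+1}|}{k_{j+1}}
=\mathbb E\,\frac{\mathbf 1\{X\text{ has a level-}j\text{ label }z,\ X_u=+1,\ u\notin V_z\}}{\Pi_j}.$$

By Lemma A.3, the expected number of dislikes of $u$ in $O_u^{j+1}$ averages at most $\delta_jk_{j+1}$ over $u\in U$. Also $\kappa_{j+1,0}=\rho^3\delta_jk_{j+1}$ and $P_u^{j+1,0}\subseteq O_u^{j+1}$. Lemma A.2 therefore gives

$$g_j(u)\le f_{j+1,0}(u)\le g_j(u)+\xi'(u),\tag{4}$$

where $\xi'\geq 0$ has average $\lesssim1/\rho$. Since $g_0=0$, the first claim follows.

For $j\ge1$, let $y$ be the parent of $z$. Split the event defining $g_j(u)$ into three cases.

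- *$u\notin V_y$.* By part 2 of Lemma A.3, this contributes at most $g_{j-1}(u)$. By (4), that is at most $f_{j,0}(u)$.
- *$u\in V_y$ and $u$ dislikes $z$.* Then $u$ is counted in $d_y(X,z)$. By parts 1 and 2 of Lemma A.3, the contribution averages at most $\delta_j\le1/\rho$ over $U$.
- *$u\in V_y$ and $u$ likes $z$.* Then $z$ is a nominee in $(Y_j\cap L_u)\setminus P_u^{j,t_j}$. Given $m_j$ and the pass through line 4 of level $j$, each item of this set is nominated with probability $a_j\Pi_{j-1}/k_j=m_j\Pi_j/k_j$. Each center has mass at most $\lambda/m_j$. So the contribution is at most $\lambda f_{j,t_j}(u)+\rho^{-2}$.

Add the three bounds and apply (4). ∎

### A.4 Calibration and Yield

The scores used in an estimate are unbiased, and are $\lesssim1$ outside a negligible event by Lemma A.3. Truncate them at that level and apply Theorem E.1. Outside a negligible event, every estimate is then within $1/\rho$ of its target. We assume this for the rest of Appendix A.

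**Lemma A.7.** *CALIBRATE does not abort. Its output satisfies:*

1. *$f_{\ell,t_\ell}\le2\rho^{-1/2}$ on $U'$.*
2. *For each $j<\ell$ there are $r\le\delta_{j+1}/2$ and $h$, with $rh\ge32B/(\rho^7k_j)$, such that each member of $U$ is within $\tilde\gamma$-distance $r$ of at most $|U|/h$ members of $U$.*

*Proof.* A user kept at step number $s$ has miss rate at most $2\theta_s$. Conversely, a user of $U'$ with miss rate at most $\theta_s/2$ is kept. Since $s\le(J+1)^2$, we have $\theta_s\le\rho^{-1/2}$, which gives part 1.

Consider a step with $t=0$. Members of $U'$ have passed all earlier steps since the last restart. By Lemma A.6, their miss rates are at most

$$2(1+\lambda)\theta_{s-1}+\xi(u)\le\theta_s/4+\xi(u),$$

where $\xi$ has average $\lesssim1/\rho$ over $U$. By Markov's inequality, the fraction of $U$ on which $\xi>\theta_s/4$ is $\lesssim1/\omega$. Since $|U'|\ge c|U|$, at least half of $U'$ is kept. So there is no abort.

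For part 2, consider the last restart at level $j$, say at step $(j,t)$ with number $s$. The batch size was then $\rho k_j$. The radius $\varepsilon=\delta_{j-1+t}\le\delta_j$ and the panel size $p$ therefore satisfied $\varepsilon p=B/(\rho^5k_j)$.

By Lemma A.5, a user with at least $\lambda|U_{j,t-1}|/p$ members of $U_{j,t-1}$ within distance $\varepsilon$ had miss rate $\lesssim\theta_{s-1}$, and so belonged to $G$. The final set $U$ consists of members of that $U_{j,t-1}$ who did not belong to $G$. Since $|U|\ge c|W|$, each member of $U$ has at most $|U|/h$ members of $U$ within distance $\varepsilon$, where $h=cp/\lambda$.

Take $r=\varepsilon/(2\rho)$. Then $rh=cB/(2\lambda\rho^6k_j)\ge32B/(\rho^7k_j)$. ∎

The next lemma is the only place where the upper bound uses the packing profile.

**Lemma A.8.** *If $B\ge\rho^8\Phi_\mu(T)$, every $u\in U'$ has yield at least $3\rho^{-1/4}$.*

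*Proof.* Fix $j<\ell$, take $r$ and $h$ from Lemma A.7, and put $K=Bk_j/(\rho T)$, an integer. Suppose the support contains $K$ types pairwise at $\gamma_U$-distance at least $r$. Since $rh\ge32\rho$ and $K\le\rho^{2J}$, Lemma D.1 applies. It gives an $(h',K,\delta')$-packing with $\delta'h'\ge B/(\rho^7k_j)$. Then

$$\delta'h'T\ge B/\rho^7,\qquad\sqrt{\delta'h'KT}\ge B/\rho^4 .$$

So $\Phi_\mu(T)\ge B/\rho^7$, a contradiction.

A maximal $r$-separated family of types thus has fewer than $K$ members. Assigning each type to a nearest member splits the support into fewer than $K$ cells of diameter at most $2r\le\delta_{j+1}$. The cells of mass below $T/(Bk_j)$ have total mass at most $1/\rho$. Summing over $j$, the types that are not typical have mass at most $J/\rho$.

By (A) and Lemma A.4,

$$\mathbb E|Y_\ell\cap L_u|/T\gtrsim\nu-J/\rho\ge\tfrac12\rho^{-1/5}.$$

The yield equals the left side minus $f_{\ell,t_\ell}(u)$, and $f_{\ell,t_\ell}(u)\le2\rho^{-1/2}$. ∎

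## B Cost and Duration of Explore

A *seat* is a position on a panel or jury. A *round* is a stage in which each user performs a task that needs no new feedback from other users.

**Lemma B.1.** *Run at most $\rho^4$ passes in parallel, possibly only up to a given step. Outside a negligible event:*

1. *each pass causes $\lesssim\rho^{12}B$ dislikes, even if all private parts are run;*
2. *each private part asks for $\lesssim T$ ratings;*
3. *each user holds at most $\lambda$ seats in total, and the public parts take $O(1)$ rounds with $\lesssim T$ ratings per user in total.*

*Proof.* By Lemma A.2, a private part causes $\lesssim\rho+\kappa_*$ dislikes. Summed over $U$, this is $\lesssim\rho^{12}B$. Each panel causes at most $B$ further dislikes.

By part 1 of Lemma A.3 and the Chernoff bound, showing one item to one jury causes at most $2\rho^5$ dislikes. There are $O(B)$ pairs of an item and its own jury. At level $j$ there are at most $|Y_j|B/T\lesssim B$ pairs of a labelled nominee and a jury. This proves part 1.

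A private part rates only items of the batches, which proves part 2.

A panel has at most $B/\kappa_*$ seats. By part 2 of Lemma A.1, the number of jury seats at level $j$ is

$$\frac BT\cdot\frac{\rho^5}{\delta_{j-1}}\le\frac{\rho^8B}{\kappa_*}=\frac{|W|}{\rho^4}.$$

Seats are filled independently and uniformly from sets of size at least $c|W|$. So each user holds $O(1)$ seats in expectation, and at most $\lambda$ outside a negligible event.

Each jury is assigned $\lesssim T$ items and rates $\lesssim T$ nominees. A seat therefore requires $\lesssim T$ ratings, including its holder's private part. Finally, a pass has $O(1)$ steps, and labelling a set of items takes $O(1)$ rounds. ∎

**Lemma B.2 (Reserve Lemma).** *Outside a negligible event:*

1. *MAKE-RESERVE finishes within its epoch;*
2. *every user's reserve lasts through the next epoch;*
3. *the procedure and its reserves together cause $\lesssim\rho^{24}(N+T+\Phi_\mu(T))$ dislikes.*

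*Proof.* By Lemma A.8, the budget is doubled only while $B<\rho^8\Phi_\mu(T)$. Hence throughout the procedure

$$B\le2\rho^8(N+T+\Phi_\mu(T))\le6\rho^{J+8}\le\rho^{2J}.$$

Each iteration doubles $B$ or removes a constant fraction of $W$. So $W$ is emptied after $\lesssim1$ iterations. Each iteration makes $O(1)$ estimates and builds at most one set of reserves. By Lemma B.1, the total number of dislikes is $\lesssim\rho^4\cdot\rho^{12}B$. This also covers the one extra rating per user in each estimation pass, and proves part 3.

Users without seats do not run their private parts while reserves are built. The procedure therefore has $\lesssim1$ rounds, each with $\lesssim\rho^3T$ ratings per user. A round with at most $n$ ratings per user, where $n\ge\lambda$, ends within $2nN$ arrivals outside a negligible event. So $\lesssim\rho^3TN$ arrivals suffice, which is fewer than $ND_\tau$. This proves part 1.

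A user receives a reserve only if their yield is at least $\rho^{-1/4}$. By the Chernoff bound, the sets $S_u^\ell$ of the $\rho^4$ passes then have total size at least $\rho^{15/4}T/2$. The user has already rated items in at most $\lambda$ of these passes, which removes $\lesssim T$ items. Thus the reserve supplies at least $\rho^{15/4}T/4$ recommendations.

Since $\rho_{\tau+1}\le2\rho$, outside a negligible event each user arrives at most $2D_{\tau+1}\le50\rho^{7/2}T$ times in the next epoch. This proves part 2. ∎

## C Proof of Main Results

From here on, $T$ again denotes the horizon.

*Proof of Theorem 5.1.* If epoch $\tau\ge1$ has begun within $NT$ arrivals, then $T\ge D_{\tau-1}\ge T_\tau$. So at most $1+\log_2T$ epochs have begun. Each has $T_\tau\le T$ and

$$\rho_\tau\le\bar\rho:=2\max\{(NT)^{1/J},\nu^{-5},\rho_0\}.$$

Charge to epoch $\tau$ its own explore recommendations and the exploit recommendations of epoch $\tau+1$. Lemma B.2 bounds the dislikes among them outside a negligible event. On that event there are at most $N(D_\tau+D_{\tau+1})\le\rho_\tau^{O(1)}$ of them, which adds $O(1)$ to the expectation. The exploit recommendations of epoch $0$ add at most $N\bar\rho^4$.

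Since $\Phi_\mu$ is nondecreasing and $\log_2T\le J\log_2\bar\rho$, the total is $O\big(\bar\rho^{25}(N+T+\Phi_\mu(T))\big)$. As $25/J\le\alpha$, this is the stated bound.

Each epoch always handles $\rho_\tau^{O(1)}$ passes, items and seats, using elementary set operations. This gives the running time. ∎

For the lower bound, put $n=NT$ and $X=N\mathcal R(T)$. Constants are now absolute, and $C_1$ is sufficiently large.

**Lemma C.1.** *Fix an algorithm.*

1. *Some $\mu$ with two types and at most two distinct users satisfies (A) with $\nu=1/2$ and has $\mathbb EX\ge(N+T)/8$.*
2. *Let $h\le N$, and suppose $\phi=\phi_T(h,k,\delta)\ge C_1(N+T)\ln n$. Then some $\mu$ satisfies (A) with $\nu=1/4$, has $\mathbb EX\ge c\phi/\ln n$, and has the following form. There are at most $h$ distinct users, pairwise within distance $\delta$. There are at most $k$ types, and all but one of them pairwise differ on at most $\delta h$ users.*

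*Proof of 1.* Choose $z$ uniformly from the cube, and let $\mu$ be uniform on $\{z,-z\}$. Each user's first rating is a dislike with probability $1/2$, and so is each item's first rating. At least $(1-1/e)N$ users arrive in expectation, and at least $T$ items are used. The average of $\mathbb EX$ over $z$ is therefore at least

$$\tfrac12\max\{(1-1/e)N,\,T\}\ge(N+T)/8.$$

*Proof of 2.* Replacing $k$ by $\min\{k,hT\}$ leaves $\phi$ unchanged, so assume $k\le n$. The hypothesis on $\phi$ implies $\delta h\ge C_1\ln n$ and $\delta k\ge C_1\ln n$. Put $h'=h-1$, $k'=k-1$ and $p=\delta/4$.

We construct $\mu$ at random. With probability $1/2$, an item is disliked by everyone. Otherwise it belongs to one of $k'$ equally likely classes. Each of $h'$ *selective* users dislikes each class independently with probability $p$, and the other users like every class.

Call the instance *regular* if each user dislikes at most $\delta k'/2$ classes and each class is disliked by at most $\delta h'/2$ users. A regular instance satisfies (A) with $\nu=1/4$ and has the required form. By the Chernoff bound, regularity fails with probability at most $1/n$.

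Now average over the instance. Let $M$ be the number of distinct items recommended. Let $F$ be the number of distinct pairs (selective user, class) that occur in recommendations. An item's first rating is a dislike with probability at least $1/2$. The first occurrence of a pair reveals a fresh entry of the random matrix, even if all item classes are known. Hence

$$\mathbb EX\ge\tfrac12\mathbb EM,\qquad\mathbb EX\ge p\,\mathbb EF.$$

If $\mathbb EM\ge\phi/4$, then $\mathbb EX\ge\phi/8$. Otherwise, by the Markov and Chernoff bounds, the following hold together with probability at least $1/2$:

- $M\le\phi$;
- among the first $\lfloor\phi\rfloor$ items in order of first use, each class occurs at most $\Lambda=2(\phi/k+15\ln n)$ times;
- selective users arrive at least $h'T/2$ times.

Because recommendations cannot repeat, each pair then accounts for at most $\Lambda$ recommendations. So $h'T/2\le X+\Lambda F$ on this event. Taking expectations gives $h'T/4\le(1+\Lambda/p)\,\mathbb EX$, and therefore

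$$\mathbb EX\ge\frac{c\,\delta hT}{\phi/k+\ln n}\ge\frac c2\min\Big\{\frac{\delta hkT}{\phi},\frac{\delta hT}{\ln n}\Big\}.$$

In both cases $\mathbb EX\ge c'\phi/\ln n$, with $c'$ independent of $C_1$. Instances that are not regular contribute at most $1$ to this average. For large $C_1$, some regular instance therefore has at least half this regret. ∎

*Proof of Theorem 5.2.* Choose $(h,k,\delta)\in\mathcal F$ whose value $\phi$ is at least half the supremum. If $\phi<C_1(N+T)\ln n$, use part 1 of Lemma C.1. Every packing of that instance is coordinatewise at most $(2,2,1)$.

Otherwise use part 2. A packing of that instance with two or more users is coordinatewise at most $(h,k,\delta)$. A packing with one user has at most two types. In every case the profile lies in $\mathcal F$. ∎

*Proof of Corollary 5.3.* For an $(h,k,\delta)$-packing, put $s=\delta h$. Then $s\le\delta K_U(\delta)\le\sigma$. The types of the packing pairwise differ on at least $s$ users, so $k\le K_I(s/N)$. Theorem 5.1 gives the upper bound.

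For the lower bound, monotonicity of $K_I$ lets us restrict the supremum to $s<\sigma$. Given such an $s$, choose $r$ with $rK_U(r)>s$. Put $h=K_U(r)$, $\delta=s/h<r$ and $k=K_I(s/N)$.

The first instance of Lemma C.1 lies in the class because $K_U,K_I\ge2$. The second has at most $h$ separated users at scales up to $\delta$, and one at larger scales. It has at most $k$ separated types at scales up to $s/N$, and at most two at larger scales. So it also lies in the class, and Lemma C.1 gives the lower bound. Applying the upper bound with $\alpha/2$ absorbs the logarithm.

For the power laws, $\sigma=\Theta(N^{1-1/d_U})$. The term $sT$ increases with $s$, while $\sqrt{sT(N/s)^{d_I}}$ does not. They meet at the value $(NT)^{d_I/(d_I+1)}$. The supremum therefore has order $\min\{\sigma T,(NT)^{d_I/(d_I+1)}\}$, and dividing by $N$ gives (1). ∎

## D More on Joint Packings

A well-spread set of users contains a separated subset that still tells the items apart.

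**Lemma D.1.** *Let $0<r\le1$. Suppose each member of $U$ is within $\tilde\gamma$-distance $r$ of at most $|U|/h$ members of $U$. Suppose $K$ types in the support are pairwise at $\gamma_U$-distance at least $r$, and $rh\ge256\ln(2K)$. Then $\mu$ has an $(h',K,\delta')$-packing with $\delta'h'=rh/32$.*

*Proof.* Draw $q=\lfloor h/4\rfloor\ge h/8$ users independently and uniformly from $U$. Each draw *covers* the users within distance $r$ of it. Let $V$ consist of the draws not covered by an earlier draw. Members of $V$ are pairwise more than $r$ apart.

Fix $D\subseteq U$ with $\beta=|D|/|U|\ge r$. Let $Z_i$ be $h/|U|$ times the number of members of $D$ covered by draw $i$. The $Z_i$ are independent and lie in $[0,1]$. Each member of $D$ is covered by a given draw with probability at most $1/h$, so $\mathbb EZ_i\le\beta$. Thus $\sum_iZ_i\le\beta h/2$ except with probability $e^{-rh/12}$. In that case at most half of $D$ is ever covered.

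Call draw $i$ a success if it is an uncovered member of $D$, or if more than half of $D$ is already covered. Each draw succeeds with conditional probability at least $\beta/2$. So there are at least $q\beta/4\ge\beta h/32$ successes, except with probability $e^{-rh/128}$. Combining the two bounds,

$$\mathbb P\big(|V\cap D|<\beta h/32\big)\le2e^{-rh/128}.$$

Apply this to $D=U$ and to the disagreement set of each pair of types. Since $2K^2e^{-rh/128}<1$, some outcome works for all these sets. For that outcome $|V|\ge h/32$, and any two of the types differ on at least $rh/32$ members of $V$. Take $h'=|V|$ and $\delta'=rh/(32h')\le r$. ∎

*Proof of Proposition 5.4.* Fix an $(h,k,\delta)$-packing with user set $V$.

1. Here $h\le q_U$, $k\le q_I$ and $\delta\le1$.

2. If $\delta h\le q_U$, then $\phi_T\le q_UT$. Otherwise any two types of the packing differ on more than $q_U$ members of $V$. At most $q_U$ members of $V$ lie in the first group, so the types differ on the second. Hence $k\le q_I$ and $\phi_T\le\sqrt{q_INT}$.

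3. If $\delta h\le4\varepsilon N$, then $\phi_T\le4\varepsilon NT$. Otherwise $\delta>4\varepsilon$. Replace each type by one to which it is coupled with positive probability. User distances drop by at most $2\varepsilon$, and disagreement counts of types drop by at most $2\varepsilon N$. This gives an $(h,k,\delta/2)$-packing of $\mu'$.

4. Haussler [12] proved that a family of subsets of $V$ with VC dimension at most $d$, whose members pairwise differ on at least $\delta|V|$ points, has at most $e(d+1)(2e/\delta)^d$ members. Hence
$$\phi_T=O_d\Big(\min\big\{\delta NT,\sqrt{\delta^{1-d}NT}\big\}\Big)=O_d\big((NT)^{d/(d+1)}\big).$$
Halfspaces through the origin of $\mathbb R^d$ have VC dimension $d$, which covers latent factor models. ∎

## E Chernoff Bound

We use the following standard inequalities; see [13].

**Theorem E.1.** *Let $Z$ be a sum of independent $[0,1]$-valued random variables with $\mathbb EZ\le M$. For $a>0$,*

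$$\mathbb P(|Z-\mathbb EZ|\ge a)\le2e^{-a^2/(2M+a)},\qquad\mathbb P(Z\ge2M)\le e^{-M/3},\qquad\mathbb P(Z\le\tfrac12\mathbb EZ)\le e^{-\mathbb EZ/8}.$$
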